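# Adversarial shortest paths under a discrete budget: a polynomial-time $n^\varepsilon$-approximation for length-bounded cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary raises the costs of some arcs of a network, and a decision maker then chooses a path. If the adversary may spread its budget continuously, its problem is a linear program. We study the discrete case, in which each arc is raised fully or not at all, and ask for the smallest budget that forces a path cost of at least $L$. This question contains the minimum length-bounded cut problem, whose best known approximation ratio is $O(n^{2/3})$. For every fixed $\varepsilon>0$ and polynomially bounded $L$, we give a deterministic polynomial-time $O(n^\varepsilon)$-approximation that meets the bound $L$ exactly. It applies to directed and undirected networks, and more generally to deleting constraints from any monotone system with two variables per constraint. If the decision maker may add only $K$ arcs to an initial path, the ratio is $O((K+1)n^\varepsilon)$. We show that this incremental version contains directed multicut.

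## 1. Introduction

A budget of uncertainty can be continuous or discrete. The difference matters most when the decision maker can react to the realized costs. In the model of incremental recourse of Nasrabadi and Orlin [19], the adversarial shortest path problem is a linear program under a continuous budget and is NP-hard under a discrete one. We ask how large a discrete budget a plan can withstand, and how well this number can be approximated.

**Problem description.** Let $G=(N,A)$ be a directed network with $n$ nodes, a source $s$ and a sink $t$. Each arc has a nominal cost $\bar c_{ij}$, a deviation $\hat c_{ij}$ and a weight $w_{ij}$. If the adversary attacks the set $F\subseteq A$, the cost $c^F_{ij}$ equals $\bar c_{ij}+\hat c_{ij}$ on $F$ and $\bar c_{ij}$ elsewhere. Given an initial path $P^0$ and a recourse bound $K$, the decision maker pays
$$Z(F):=\min\{c^F(P):\ P\text{ is an } s\text{–}t\text{ path},\ |P\setminus P^0|\le K\}.$$
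For a target $L$, we consider the problem
$$\Gamma^*:=\min\{w(F):\ Z(F)\ge L\}.\tag{1}$$
With unit weights, $\Gamma^*$ is the smallest budget at which the adversarial value under the uncertainty set $\mathcal U_2$ of [19] reaches $L$. We call the recourse *unrestricted* if $K\ge n-1$. If, in addition, all deviations are at least $L$, then (1) is the *minimum length-bounded cut* problem: remove arcs of least weight so that no $s$–$t$ path shorter than $L$ remains.

The continuous problem is a poor guide to (1). Take $L$ stages in series. Each stage has an arc of unit weight with $(\bar c,\hat c)=(0,L)$, in parallel with an arc with $(\bar c,\hat c)=(1,0)$. Attacking a fraction $1/L$ of each arc of the first kind reaches the target with budget 1, whereas $\Gamma^*=L$.

**Literature review.** Fulkerson and Harding [13] solved the continuous problem with unrestricted recourse. Nasrabadi and Orlin [19] solved it for every $K$, building on the incremental shortest path problem of Şeref, Ahuja and Orlin [21]. The discrete problem, also known as finding the most vital arcs, is NP-hard [4, 15]. Bazgan et al. [6] review its special cases.

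For unit lengths and weights, Baier et al. [3] approximate length-bounded cuts within $O(n^{2/3})$ for edges and $O(\sqrt n)$ for nodes. They also show that the natural linear programs have matching gaps. Later work improved the ratio for small $L$ [8] and for small treewidth [16], but we know of no published improvement of these exponents. Under the Unique Games Conjecture, no constant ratio is possible [18].

Our proof uses several known ideas:

- conditioning a Sherali–Adams solution [22] to reduce correlation [5, 20];
- decomposing an instance whose correlations are only local [1];
- sparse covers [2] and chaining [11];
- solving only the part of a hierarchy that the rounding reads, as proposed by Guruswami and Sinop [14].

Our rounding makes logarithmically many adaptive choices in succession, so we cannot afford a polynomial factor in running time for each of them. We reduce this factor to a constant by an energy increment argument in the spirit of [12].

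**Modeling assumptions and notation.** Unless stated otherwise, the data are nonnegative integers. We assume that instances are feasible. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. Products of vectors or of matrices are entrywise, except that $h\otimes h$ is the matrix with entries $h(u)h(v)$. We write $x^+=\max\{x,0\}$.

**Our contribution.** For every fixed $\varepsilon>0$, we obtain the following results.

1. We introduce the *ladder cut* problem and give a deterministic polynomial-time $O(|V|^\varepsilon)$-approximation for it (Theorem 6). This problem includes constraint deletion in monotone two-variable systems (Theorem 7).
2. We approximate Problem (1) with unrestricted recourse within $O((nL)^\varepsilon)$ (Theorem 8).
3. We approximate Problem (1) with recourse bound $K$ within $O((K+1)(nL)^\varepsilon)$. We also show that directed multicut is a special case (Theorems 9 and 10).

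*Table 1. Approximation ratios in time polynomial in the input size and $L$.*

| Problem | Earlier | This paper |
|---|---|---|
| Length-bounded edge cut, unit lengths | $O(n^{2/3})$ [3] | $O(n^\varepsilon)$ |
| Length-bounded node cut, unit lengths | $O(\sqrt n)$ [3] | $O(n^\varepsilon)$ |
| Problem (1), unrestricted recourse | $n$ (folklore) | $O((nL)^\varepsilon)$ |
| Problem (1), recourse bound $K$ | $n$ (folklore) | $O((K+1)(nL)^\varepsilon)$ |

In particular, unless P = NP, there is no $\delta>0$ for which length-bounded cut is NP-hard to approximate within $n^\delta$. The exponent of our running time grows very quickly with $1/\varepsilon$, so the algorithm is not a practical one.

## 2. The Ladder Cut Problem

We are given a directed graph on a set $V$ of *points*, with a source $s$ and a sink $t$. Each arc is either *fixed* or belongs to a *ladder* $e$ of weight $w_e$. We require that, of any two tails of arcs in the same ladder, one can be reached from the other along fixed arcs. The task is to remove ladders of least total weight so that no $s$–$t$ path remains. This problem is closely related to Chain SAT [7] with chains of unbounded length.

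### 2.1. The relaxation

Let the binary variable $Y_e$ indicate that ladder $e$ is removed, and let $X_v$ indicate that $v$ is cut off from $s$. The constraints are $X_v\le X_u$ for a fixed arc $(u,v)$, and $X_v\le X_u+Y_e$ for an arc $(u,v)$ of ladder $e$.

A *pseudo-measure* $\mu$ gives, for every set of at most three variables, a finite measure on the assignments that satisfy the constraints within that set. These measures have consistent marginals. Their common total is the *mass* of $\mu$. We write
$$y(v)=\mu[X_v=1],\qquad p_e=\mu[Y_e=1],$$
$$D(u,v)=\mu[X_u=0,\ X_v=1],\qquad q(u,v)=D(u,v)+D(v,u).$$
The following properties are immediate.

- **(P1)** $D$ satisfies the triangle inequality, so $q$ is a pseudometric.
- **(P2)** $D(u,v)=0$ on fixed arcs, and $D(u,v)\le p_e$ on arcs of ladder $e$.
- **(P3)** $y(v)-y(u)=D(u,v)-D(v,u)=2D(u,v)-q(u,v)$.
- **(P4)** If $u,u'$ are tails in the same ladder, then $q(u,u')=|y(u)-y(u')|$.

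A *profile* is a vector $h\in\mathbb R_+^V$ with $\|h\|\le1$. The *volume* of a set of points is the sum of $h(v)^2$ over that set. We let $\mathrm{Ball}(z,r)=\{v:q(z,v)\le r\}$ and denote its volume by $M(z,r)$.

The relaxation is indexed by a rooted tree. Each node $\alpha$ carries a pseudo-measure $\mu_\alpha$ and a profile $h_\alpha$. Each child $\beta$ of $\alpha$ is labeled by an *operation*, which consists of:

- a *precision* $B\in\{2,4,8,\dots\}$;
- a probability distribution $\lambda$ on $V$;
- two numbers $a,b$ in the grid $\{0,1/B,2/B,\dots,B\}$;
- an interval $J$ with endpoints in this grid;
- an integer $\kappa\in[1,B]$.

The operation prescribes, for all events $E$ on at most two variables,
$$\mu_\beta[E]=\sum_z\lambda(z)\big(a\,\mu_\alpha[E,X_z=0]+b\,\mu_\alpha[E,X_z=1]\big),\tag{2}$$
and it sets
$$h_\beta=\Pi\big(\kappa\,h_\alpha\,\varphi(y_\alpha)\big),\qquad \varphi(y)=(1-B\operatorname{dist}(y,J))^+.\tag{3}$$
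Here $\Pi$ is the projection onto the unit ball, and we call $\varphi$ the *cutoff*. At the root, $h\equiv|V|^{-1/2}$. The *price* of a node is the product of the precisions on its path from the root.

Fix a bound $\Lambda$. A *solution* of the tree is a family of pseudo-measures satisfying (2), whose root has mass 1, $y(s)=0$, $y(t)=1$ and $\sum_e w_ep_e\le\Lambda$. These conditions are linear. The profiles are not variables; they are computed from the solution by (3). A cut of weight at most $\Lambda$ gives a solution of every tree, in which each $\mu_\alpha$ is a multiple of one point mass.

Fix a constant $c$. A solution is *rich* if the following holds for every node $\alpha$ and every $B$ with $\mathrm{price}(\alpha)\,B\le|V|^c$. There is a nonempty list of distributions such that:

- **(R1)** every operation of precision $B$ whose $\lambda$ is in the list labels a child of $\alpha$;
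- **(R2)** if $r<1/20$ is a positive multiple of $1/B$ and $M(z,r)\ge1/B$ at $\alpha$, then some listed $\lambda$ puts probability at most $1/B$ outside $\mathrm{Ball}(z,20r)$.

In other words, a rich solution can be conditioned on any of its own large clusters, and this can be repeated.

### 2.2. Computing a rich solution

The definition is circular: the tree constrains the solution, and the solution determines which children the tree must have. We first show that a list survives small changes of the solution.

The *geometry* of a node is the pair $(h,\bar q)$, where $\bar q=\min\{1,q\}$. The distance between two geometries is
$$\|h-h'\|+\|(h\otimes h)\bar q-(h'\otimes h')\bar q'\|.$$

**Lemma 1.** *From a geometry $(\tilde h,\tilde q)$ and a precision $B$, one can compute a nonempty list of at most $B^2$ distributions that satisfies (R2) for every geometry within distance $B^{-6}$.*

*Proof.* Let $\tilde M$ denote volume with respect to $\tilde h$. For each $r$, select a maximal family of disjoint $\tilde q$-balls of radius $3r$ and volume at least $1/(4B)$. Enlarge each of them to radius $9r$, and list the distribution proportional to $\tilde h^2$ on the enlarged ball. Add one arbitrary point mass to the list.

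Let $(h,\bar q)$ be within distance $B^{-6}$. Then $\|(\tilde h\otimes\tilde h)(\bar q-\tilde q)\|\le2B^{-6}$. Call a pair *distorted* if $|\bar q-\tilde q|>r$ on it. The distorted pairs have $\tilde M\times\tilde M$-measure at most $4B^{-10}$.

Suppose $M(z,r)\ge1/B$. Then $\tilde M(\mathrm{Ball}(z,r))\ge1/B-2B^{-6}\ge1/(2B)$. Hence some $u$ in this ball has distorted partners of volume at most $8B^{-9}\le1/(4B)$. Let $U$ be the set of its undistorted partners in the ball. Then $\tilde M(U)\ge1/(4B)$, and $U$ lies within $\tilde q$-distance $3r$ of $u$. By maximality, $U$ is contained in one of the enlarged balls, say $U'$.

A point of $U'\setminus\mathrm{Ball}(z,20r)$ has $\bar q>19r$ and $\tilde q\le18r$ to every point of $U$. All these pairs are distorted, so such points have total volume at most $16B^{-9}$. Their probability under the listed distribution is at most $64B^{-8}\le1/(2B)$. We finally round all listed probabilities to multiples of $1/(2B|V|)$, which adds at most $1/(2B)$. ∎

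We now search for a solution within balls of decreasing radius. As the solution moves, lists must be replaced. We phase each new list in gradually, so that a small move causes only a small change in the norm that defines the balls.

A *state* $\mathcal S$ has a tree $\mathcal T$ and a *reference* $\mu$. The reference assigns a pseudo-measure to every node, and thereby a profile and a geometry. For each $\alpha$ and $B$ with $\mathrm{price}(\alpha)B\le|V|^c$, the state also has a real *clock* $\ell$. For each of the three integers $k$ with $0\le\ell-k<3$, it stores a geometry, called *record* $k$. Each record contributes the children of $\alpha$ that (R1) requires for its list from Lemma 1.

A newly created node has reference zero, clocks equal to 2, and all records equal to its current geometry. Its descendants are created in the same way. The initial state is obtained by creating the root.

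For a given $\lambda$ there are at most $(B^2+1)^4B\le B^{11}$ operations of precision $B$. A node therefore has at most $B^{15}$ children of precision $B$. It follows that $\sum_{\alpha\in\mathcal T}\mathrm{price}(\alpha)^{-17}\le2$, and so $|\mathcal T|\le2|V|^{17c}$.

Let $\psi$ be the continuous function that vanishes outside $(0,3)$, equals 1 on $[1,2]$, and is linear on $[0,1]$ and $[2,3]$. The root has *importance* $\omega=1$. A child $\beta$ of $\alpha$ with precision $B$, contributed by record $k$, has importance
$$\omega_\beta=\omega_\alpha B^{-30}\psi(\ell-k).$$
Using the profiles of $\mathcal S$, we define the Euclidean seminorms
$$\|\mu'_\alpha-\mu''_\alpha\|_h^2=\|h(y'_\alpha-y''_\alpha)\|^2+\|(h\otimes h)(q'_\alpha-q''_\alpha)\|^2,$$
$$\|\mu'-\mu''\|_{\mathcal S}^2=\sum_{\alpha\in\mathcal T}\omega_\alpha^2\,\|\mu'_\alpha-\mu''_\alpha\|_{h_\alpha}^2 .$$

We *update* $\mathcal S$ by a solution $\mu'$ of $\mathcal T$ as follows.

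1. Make $\mu'$ the reference.
2. Advance each clock by $3B^6$ times the distance that its node's geometry has moved.
3. Store the new geometry in all new records.
4. Delete the subtrees of expired records, and create the subtrees of new ones.

Thus record $k$ is always within distance $(\ell-k)B^{-6}/3$ of the current geometry.

**Lemma 2.** *Let $\mu'$ be a solution of $\mathcal T$ with $\|\mu'-\mu\|_{\mathcal S}\le\rho$. Let $\mathcal S'$ be the updated state, with tree $\mathcal T'$, and extend $\mu'$ by zero to the new nodes.*

*(a) The geometry of $\alpha\in\mathcal T$ moves by at most $6\rho/\omega_\alpha$.*

*(b) Every solution $\mu''$ of $\mathcal T\cup\mathcal T'$ satisfies $\|\mu''-\mu'\|_{\mathcal S'}\le2\|\mu''-\mu'\|_{\mathcal S}+\rho/4$.*

*Proof.* Let $h'$ be the profiles determined by $\mu'$, and let $\omega'$ be the new importances. Put $\omega=0$ outside $\mathcal T$ and $\omega'=0$ outside $\mathcal T'$. Terms multiplied by a zero importance are read as zero.

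Throughout, $\beta$ is a child of $\alpha$ with precision $B$. Since $\sum_BB^{15}B^{-32}<10^{-4}$, nonnegative vectors indexed by nodes obey the following rule:
$$x_{\rm root}=0\ \text{ and }\ x_\beta\le B^{-16}z_\alpha\ \text{ for all }\beta\quad\Longrightarrow\quad\|x\|\le\|z\|/100.\tag{4}$$

Let $H_\alpha=\|h'_\alpha-h_\alpha\|$, $e_\alpha=\|\mu'_\alpha-\mu_\alpha\|_{h_\alpha}$ and $u_\alpha=\omega_\alpha(H_\alpha+e_\alpha)$. The projection is 1-Lipschitz and the cutoff is $B$-Lipschitz, so (3) gives
$$\omega_\beta H_\beta\le B^{-28}u_\alpha.\tag{5}$$
By (4), $\|u\|\le\rho+\|u\|/100$, and hence $\|u\|\le2\rho$. The geometry of $\alpha$ moves by at most $3(H_\alpha+e_\alpha)$. This proves (a).

Next let $g_\alpha=(\omega'_\alpha-\omega_\alpha)^+$. A clock of $\alpha$ advances by at most $9B^6(H_\alpha+e_\alpha)$, and $\psi$ is 1-Lipschitz. Therefore
$$g_\beta\le B^{-30}(g_\alpha+9B^6u_\alpha).\tag{6}$$
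By (4), $\|g\|\le(\|g\|+\|u\|)/100$, so $\|g\|\le\rho$.

Put $\delta=|y''_\alpha-y'_\alpha|$. On the support of $h'_\beta$, the cutoff ensures $y'_\alpha\le2B$. By (2), both $y'_\beta$ and $y''_\beta$ are at most $2B^2+B\delta$ there. Since $q(u,v)\le y(u)+y(v)$, on this support we have
$$|y''_\beta-y'_\beta|\le2B^2+B\delta,\qquad |q''_\beta-q'_\beta|(u,v)\le4B^2+B\delta(u)+B\delta(v).\tag{7}$$

Let $E_\beta=\omega'_\beta\|\mu''_\beta-\mu'_\beta\|_{h'_\beta}$ and $f_\beta=\omega_\beta\|\mu''_\beta-\mu'_\beta\|_{h_\beta}$. In $E_\beta$, bound each of the coefficients $\omega'_\beta h'_\beta$ and $\omega'_\beta(h'_\beta\otimes h'_\beta)$ by its old value plus the positive part of its increase. The old values contribute at most $f_\beta$.

The positive parts have norms at most $g_\beta+\omega_\beta H_\beta$ and $g_\beta+2\omega_\beta H_\beta$, respectively. They are also bounded entrywise by the new coefficients, and $\omega'_\beta h'_\beta\le B^{-29}\omega'_\alpha h'_\alpha$. We use the norm bounds for the constant terms of (7) and the entrywise bounds for the terms in $\delta$. With (5) and (6), this gives
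$$E_\beta\le f_\beta+6B^2g_\beta+10B^2\omega_\beta H_\beta+3B^{-28}E_\alpha\le f_\beta+B^{-16}(g_\alpha+2u_\alpha+E_\alpha).$$
At the root, $E=f$. By (4), $\|E\|\le\|f\|+(5\rho+\|E\|)/100$. Hence $\|E\|\le2\|f\|+\rho/10$, which proves (b). ∎

The algorithm maintains one global tree, the union of all trees created so far, and runs the following procedure.

**Search$(\mathcal S,\rho)$.** Add $\mathcal T$ to the global tree, and repeat these steps.

1. Find a solution $\mu'$ of the global tree that minimizes $\|\mu'-\mu\|_{\mathcal S}$.
2. If there is no solution, or the minimum exceeds $\rho$, return.
3. If $\rho\le|V|^{-36c}/24$, halt the whole algorithm and output $\mu'$.
4. Let $\mathcal S'$ be a copy of $\mathcal S$ updated by $\mu'$, and call Search$(\mathcal S',\rho/2)$.

**Proposition 3.** *If there is a cut of weight at most $\Lambda$, then Search, started from the initial state with $\rho=2$, finds a rich solution in polynomial time.*

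*Proof.* The solution given by the cut has mass at most $\mathrm{price}(\alpha)$ at node $\alpha$. Its squared distance from the zero reference is therefore at most $2\sum_\alpha\mathrm{price}(\alpha)^{-58}\le4$. So the outermost call never returns.

Suppose that the call in Step 4 returns. Every remaining solution $\mu''$ then has $\|\mu''-\mu'\|_{\mathcal S'}>\rho/2$. By Lemma 2(b), $\|\mu''-\mu'\|_{\mathcal S}>\rho/8$. Moreover, $\mu'$ was a nearest point to $\mu$ in a convex set containing the restriction of $\mu''$. Therefore
$$\|\mu''-\mu\|_{\mathcal S}^2\ge\|\mu'-\mu\|_{\mathcal S}^2+\|\mu''-\mu'\|_{\mathcal S}^2.\tag{8}$$
The squared minimum in Step 1 thus rises by $\rho^2/64$ in each iteration. Every call makes $O(1)$ recursive calls, and the recursion has depth $O(\log|V|)$. The number of calls and the size of the global tree are consequently polynomial. Step 1 is a convex quadratic program, which is solvable in polynomial time [17].

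On halting, keep only the nodes reached from the root through records with $1\le\ell-k<2$. Such a node has $\omega_\alpha\ge|V|^{-30c}$. By Lemma 2(a), its geometry under $\mu'$ is within $2B^{-6}/3+|V|^{-6c}/4<B^{-6}$ of the kept record. By Lemma 1, $\mu'$ is rich on this subtree.

Exact real arithmetic is not needed. Let $\zeta$ be a sufficiently small inverse polynomial. We compute records and objective coefficients to accuracy $\zeta$, and round clock advances upward to multiples of $\zeta$. All variables are at most $|V|^c$, so the errors in the estimates above are $\zeta|V|^{O(1)}$. By (8), the computed minimizer is within $\sqrt\zeta\,|V|^{O(1)}$ of an exact one. In Step 2 we return only when the computed value certifies that the minimum exceeds $\rho$. The slack in Lemma 2(b) and in the preceding paragraph absorbs these errors, and each iteration still gains $\rho^2/100$. Apart from $w$ and $\Lambda$, all coefficients of the quadratic programs then have $O(\log|V|)$ bits. ∎

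### 2.3. Rounding

Fix an integer $d\ge25$ and put $\Delta_0=2^{-12d}$. In this subsection, $C$ denotes constants that depend only on $d$. We work with a rich solution, and verify at the end that a constant $c=c(d)$ provides all the nodes we use.

A *task* is a pair $(\alpha,S)$, where $S\ge1$ and $y_\alpha\le3$ on the support of $h_\alpha$. We put
$$W=\{v:h_\alpha(v)\ge S^{-1/2}\},\qquad \eta=S^{-1/d}/512.$$
An *ascending path* of the task is a path inside $W$ from a point with $y\le1/4$ to a point with $y\ge3/4$. The goal is to cut all ascending paths. The *cost* of the task is $\sum w_ep_e$, summed over the ladders that have an arc inside $W$. The root with $S=|V|$ is a task of cost at most $\Lambda$, and every $s$–$t$ path is ascending for it.

A *view* of the task is a pseudo-measure $\mu_\sigma/\theta$, where $h_\sigma=h_\alpha$, $1/C\le\theta\le C$, and $y_\sigma/\theta\le3$ on the support of the profile. Within a view, $y,p,D,q,M$ and the cost refer to this scaled pseudo-measure. In particular, $\mu_\alpha$ itself is a view.

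In a given view, let $\Delta(v)$, for $v\in W$, minimize $M(v,\Delta)\Delta^{-d}$ over $\Delta\in\{\Delta_0,\Delta_0/2,\dots\}$. A minimizer exists because $M(v,\Delta)\ge1/S$. Call $v$ *sparse* if the minimum is at most 1, and *dense* otherwise. A sparse point has $\Delta(v)\ge S^{-1/d}=512\eta$.

The next lemma passes paths that leave a level of $y$ at a sparse point to much smaller tasks. It is the only place where the ladder property is used.

**Lemma 4.** *For every view and every $\tau\in\{1/20,\dots,19/20\}$, one can find tasks $(\beta,S_\beta)$ with $S_\beta\le S/4$ and the following properties.*

*(a) $\sum_\beta S_\beta^{2/d}\,\mathrm{cost}(\beta,S_\beta)\le2^{8-2d}S^{2/d}\,\mathrm{cost}(\text{view})$.*

*(b) Consider a path inside $W$ with $D\le\eta$ on all its arcs. Suppose that it starts at a sparse point with $y\le\tau$, has $y>\tau$ at all later points, and ends with $y\ge\tau+1/20$. Then it contains an ascending path of one of these tasks.*

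*Proof.* For each $\Delta$, consider the sparse points $z$ with $\Delta(z)=\Delta$ and $\tau-\eta\le y(z)\le\tau$. Among them, choose a maximal set of *centers* whose balls of radius $\Delta/1024$ are disjoint. We build one task for each center $z$.

By the minimality of $\Delta(z)$, shrinking the radius $\Delta$ by a constant factor reduces the volume $M(z,\Delta)$ by at most a constant factor. Also, $1/\Delta\le1/M(z,\Delta)$. Thus (R2), with precision $B\le C/M(z,\Delta)$, gives a distribution $\lambda$ that puts probability at most $\Delta/4096$ outside $\mathrm{Ball}(z,\Delta/1024)$.

Write $D(\lambda,v)=\sum_{z'}\lambda(z')D(z',v)$. On the support of the profile, $|D(z',v)-D(z,v)|\le\min\{q(z,z'),3\}$. Hence
$$|D(\lambda,v)-D(z,v)|\le\Delta/512.\tag{9}$$

We reach the node $\beta$ by two operations, each of precision at most $C/M(z,\Delta)$.

- The first uses $\lambda$, $\kappa=1$, $b=0$, and a value $a$ with $32/\Delta\le a\theta\le64/\Delta$. In the units of the view, its cutoff equals 1 on $[\tau-\Delta/64,3]$ and vanishes below $\tau-\Delta/32$.
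- The second uses $a=b=1$, $J=[0,5/2]$ and $\kappa=\lfloor M(z,\Delta)^{-1/2}\rfloor$.

With $a$ from the first operation and $\kappa$ from the second, put $S_\beta=S/\kappa^2$. Then
$$y_\beta(v)=a\theta D(\lambda,v),\qquad p_{\beta,e}\le64p_e/\Delta,\qquad 1\le S_\beta\le4S\Delta^d.$$

Let $h_\beta(v)>0$. Then $y_\beta(v)\le3$, so $D(z,v)\le\Delta/10$ by (9). The first cutoff and (P3) give
$$\tau-\Delta/32\le y(v)\le\tau+\Delta/10,\qquad q(z,v)\le\Delta/4.\tag{10}$$
The points that pass both cutoffs therefore have volume at most $M(z,\Delta)$, and the projection in (3) has no effect. So $h_\beta\le\kappa h_\alpha$, with equality where both cutoffs equal 1. In particular, $(\beta,S_\beta)$ is a task with $W_\beta\subseteq W$.

*Proof of (b).* The first point $u$ of the path has $y(u)\ge\tau-\eta$. It is therefore within distance $\Delta/512$ of a center $z$ with $\Delta=\Delta(u)$. By (9), $y_\beta(u)\le1/4$. At the end of the path, $D(z,\cdot)\ge1/20$ by (P3). Let $v$ be the first point with $D(z,v)\ge\Delta/32$. Then $y_\beta(v)\ge15/16$. Up to and including $v$, we have $D(z,\cdot)\le\Delta/32+\eta$, and so $y_\beta\le9/4$. Both cutoffs equal 1 on this subpath, so it is an ascending path inside $W_\beta$.

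*Proof of (a).* Fix a ladder and a value of $\Delta$. Consider the centers whose sets $W_\beta$ contain a tail of this ladder. By (10) and (P4), any two such tails are within distance $\Delta/7$. Any two such centers are then within distance $\Delta/2+\Delta/7$.

Let $z$ be the one among these centers with the smallest $M(z,\Delta/1024)$. Their disjoint balls all lie in $\mathrm{Ball}(z,\Delta)$, and $M(z,\Delta)\le2^{10d}M(z,\Delta/1024)$ by minimality. So there are at most $2^{10d}$ such centers. The ladder therefore contributes at most
$$\sum_\Delta2^{10d}(4S\Delta^d)^{2/d}\,\frac{64}{\Delta}\,w_ep_e\le2^{10d+8}\Delta_0S^{2/d}w_ep_e$$
to the left side of (a). ∎

For dense points we condition until no dense point has an intermediate value of $y$. We can afford to keep only a few of the outcomes. A few suffice, because the dense points have small nets at every scale. Put $R=10^4d^3$, and let $m$ be the larger of 1 and the mass of $\mu_\alpha$.

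**Lemma 5.** *One can find views of mass 1 with the following properties.*

*(a) Their total cost is at most $2R$ times the cost of the task.*

*(b) In each of them, every point of $W$ with $0.04\le y\le0.96$ is sparse.*

*(c) If $u,v$ are dense for $\mu_\alpha$ and $y_\alpha(v)-y_\alpha(u)\ge0.39$, then $y(v)-y(u)\ge0.1$ in one of them.*

*Each view is reached from $\alpha$ by at most $C$ operations of precision at most $Cm$.*

*Proof.* Put $r_j=\Delta_0^{2^j}$. Let $N_j$ be a maximal set of dense points of $\mu_\alpha$ with disjoint balls of radius $r_j$. Then $|N_j|\le r_j^{-d}$, and every dense point is within distance $2r_j$ of $N_j$. Write $k=|N_0|$.

To *split* a node by $\lambda$ is to pass to the two children with $(a,b)=(1,0)$ and $(0,1)$, using $\kappa=1$ and $J=[0,3]$. We label them 0 and 1. The profile is unchanged. The mass and the quantities $y,p,q$ of the two children add up to those of the parent.

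*First phase.* For each $z\in N_0$ in turn, split every current leaf by a distribution whose average distance from $z$, at that leaf, is at most $2^{-k}\Delta_0$. Property (R2) supplies one with precision at most $Cm$: the point $z$ is dense, splitting only decreases distances, and no distance exceeds $m$.

For each $z\in N_0$, the event that $X_z$ differs from its label has total measure at most $\Delta_0$, summed over the leaves. Discard the leaf whose labels are all zero. The others have total mass at most $\sum_z(y_\alpha(z)+\Delta_0)\le4k$.

*Second phase.* Put $T=30000\,\Delta_0^{-2d}$ and $\theta_0=2^{-k-T}/100$. Regard each leaf of mass $\theta\ge\theta_0$ as a view, by dividing by $\theta$. If it has a dense point $z$ with $0.04\le y(z)\le0.96$, split it by a distribution $\lambda$ whose average distance from $z$ in this view is at most $\Delta_0$. Again, (R2) supplies one. Continue for at most $T$ levels.

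We measure progress by
$$\Phi=\sum_{\text{leaves}}\theta\sum_vh(v)^2\,y(v)(1-y(v)),$$
with $y$ normalized in each leaf. Initially $\Phi\le k$. A split conditions on the bit $\xi=X_{z'}$, where $z'$ is drawn from $\lambda$. It lowers the expected variance of $X_v$ by
$$\operatorname{Cov}(\xi,X_v)^2/\operatorname{Var}\xi\ge4\operatorname{Cov}(\xi,X_v)^2.$$
On $\mathrm{Ball}(z,\Delta_0)$, this covariance is at least $\operatorname{Var}X_z-2\Delta_0\ge0.03$. The split thus lowers $\Phi$ by at least $0.0036\,\Delta_0^d\theta$.

It follows that the split nodes have total mass at most $300\Delta_0^{-2d}$, so the leaves at level $T$ have total mass at most $0.01$. The leaves of mass below $\theta_0$ also have total mass at most $0.01$. Call the remaining leaves *good*. They satisfy (b).

Let $z,z'\in N_0$ satisfy $y_\alpha(z')-y_\alpha(z)\ge0.35$. The leaves with label 0 for $z$ and label 1 for $z'$ have mass at least $0.35-2\Delta_0$. Among them, those with normalized $y(z)>1/4$ or $y(z')<3/4$ have mass at most $8\Delta_0$. Hence the good leaves with $y(z')-y(z)\ge1/2$ have mass at least $0.3$.

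*Selection.* Put $j^*=25d^2$, so that $2r_{j^*}/\theta_0\le0.05$. For $j<j^*$, *link* each point of $N_{j+1}$ to a point of $N_j$ within distance $2r_j$. Independently select each good leaf a Poisson number of times, with mean $R$ times its mass. Consider three events, counting leaves with multiplicity.

1. Property (a) holds. By Markov's inequality, this has probability at least $1/2$.
2. For every pair $z,z'$ as above, at least $R/10$ selected leaves have $y(z')-y(z)\ge1/2$. This fails with probability at most $k^2e^{-R/15}<0.1$.
3. For every link $(x,x')$, the sum of $|y(x)-y(x')|$ over the selected leaves is at most $6d$.

For a link from $N_{j+1}$ to $N_j$, the sum in the third event has terms in $[0,1]$ and mean at most $2Rr_j$. Since $R\le r_j^{-1/2}$, the Chernoff bound shows that it exceeds $6d$ with probability at most $(2eRr_j/(6d))^{6d}\le r_j^{3d}$. There are at most $r_j^{-2d}$ such links. So the third event fails with probability at most $\sum_jr_j^d<0.1$.

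Fix an outcome in which all three events occur, and let $u,v$ be as in (c). Replace each by a nearest point of $N_{j^*}$. This changes its value of $y$ in any good leaf by at most $0.05$. Then follow the links to points $z,z'\in N_0$. These are within distance $4\Delta_0$ of $u$ and $v$, respectively, so the second event applies to them.

Summed over the selected leaves, the errors along the two sequences of links are at most $2j^*\cdot6d=300d^3$. In one of the leaves provided by the second event, they are at most $3000d^3/R=0.3$. In that leaf, $y(v)-y(u)\ge0.5-0.3-0.1=0.1$.

The number of leaves is bounded by a constant, so a suitable selection can be found by enumeration. ∎

We now combine the two lemmas with Proposition 3.

**Theorem 6.** *For every fixed $\varepsilon>0$, the ladder cut problem has a deterministic polynomial-time $O(|V|^\varepsilon)$-approximation algorithm.*

*Proof.* Choose $d\ge\max\{25,2/\varepsilon\}$ and put $Q=1+2R$. We show by induction on $\lfloor\log_4S\rfloor$ that the ascending paths of a task can be cut with weight at most $1024\,Q\,S^{2/d}$ times its cost.

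Take the view $\mu_\alpha$ and the views of Lemma 5. Remove every ladder that has an arc inside $W$ and has $p_e>\eta$ in one of these views. Then apply Lemma 4 to every view and each of the 19 values of $\tau$, and solve the resulting tasks recursively.

The views together cost at most $Q$ times as much as the task. Per unit of the task's cost, the weight removed is therefore at most
$$512\,Q\,S^{1/d}+1024\,Q\cdot19\cdot2^{8-2d}Q\,S^{2/d}\le1024\,Q\,S^{2/d},$$
where the inequality uses $d\ge25$.

Suppose that an ascending path survives. Its arcs have $D\le\eta$ in every view. Let $u$ be its last point with $y_\alpha\le0.3$, and let $v$ be its last point with $y_\alpha\le0.7$. Then $v$ comes after $u$, and $y_\alpha(v)-y_\alpha(u)\ge0.4-\eta\ge0.39$. Both points are dense, since otherwise Lemma 4(b) shows that the path was cut.

By Lemma 5(c), some view has $y(v)-y(u)\ge0.1$. In this view, let $\tau$ be the least positive multiple of $1/20$ with $\tau\ge y(u)$. Then $\tau\le0.9$ and $y(v)\ge\tau+1/20$. The last point of the $u$–$v$ subpath with $y\le\tau$ has $y\in[\tau-\eta,\tau]$. It is sparse by Lemma 5(b). So Lemma 4(b) shows that the path was cut, a contradiction.

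It remains to choose $c$. We claim that every task satisfies
$$\mathrm{price}(\alpha)\,(Sm)^c\le|V|^c.$$
This holds at the root. In Lemma 4 we have $\kappa\ge64/\Delta\ge2$, and both precisions are at most $C\kappa^2$. Write $m_\beta$ for the value of $m$ at a new task. There are two cases.

- If the view is $\mu_\alpha$, the price grows by a factor of at most $C\kappa^4$, and $S_\beta m_\beta\le Sm/\kappa$.
- If the view comes from Lemma 5, the price grows by a factor of at most $(Cm)^C\kappa^4$, and $S_\beta m_\beta\le S/\kappa$.

In both cases the claim is preserved if $c$ is a sufficiently large constant. Since $S_\beta m_\beta\ge1$, all the nodes we need have price at most $|V|^c$.

A node determines its value of $S$, so each node is solved at most once, and the rounding takes polynomial time. Finally, run the algorithm for $\Lambda=0$ and for all powers of two up to $2\sum_ew_e$, and keep the best cut found. The bound on the running time of Search holds for every $\Lambda$. One of these values is between the optimum and twice the optimum. ∎

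## 3. Adversarial Shortest Path Problem

### 3.1. Unrestricted recourse

A *monotone system* has variables $\pi_1,\dots,\pi_n\in\{0,\dots,U\}$ and constraints of the form $\pi_j\le g(\pi_i)$. Each constraint has its own nondecreasing integer-valued function $g$. Upper and lower bounds on a variable are special cases. Each constraint is either hard or may be deleted at a given weight. We seek a deletion of least weight that makes the system feasible.

We create a point $(i,a)$ for each statement "$\pi_i\le a$", together with a source and a sink. Fixed arcs lead from the source to $(i,U)$, and from $(i,a)$ to $(i,a+1)$. A constraint $\pi_j\le g(\pi_i)$ has one arc out of each point $(i,a)$. This arc leads to the sink if $g(a)<0$, and to $(j,\min\{g(a),U\})$ otherwise. The arcs of a hard constraint are fixed. The arcs of a deletable constraint form a ladder, since their tails lie on a path of fixed arcs.

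If $\pi$ satisfies the remaining constraints, then only true statements are reachable from the source, and the sink is not reachable. Conversely, if the sink is not reachable, then $\pi_i=\min\{a:(i,a)\text{ is reachable}\}$ satisfies the remaining constraints. Theorem 6 now gives the next result.

**Theorem 7.** *For every fixed $\varepsilon>0$, minimum-weight constraint deletion in a monotone system can be approximated within $O((nU)^\varepsilon)$, in time polynomial in the input size and $U$.*

For Problem (1) with unrestricted recourse, take $U=L$ and impose $\pi_s=0$ and $\pi_t=L$. Each arc $(i,j)$ gives two constraints:
$$\pi_j\le\pi_i+\bar c_{ij}+\hat c_{ij}\quad\text{(hard)},\qquad\qquad\pi_j\le\pi_i+\bar c_{ij}\quad\text{(weight }w_{ij}).$$
Deleting the second constraint for the arcs of $F$ makes the system feasible exactly when $Z(F)\ge L$. In one direction, sum the constraints along a path. In the other, take the distances from $s$, truncated at $L$.

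For large $L$, choose an integer $k\ge1$ and round both possible costs of every arc up to multiples of $L/(nk)$. An optimal attack remains feasible, and the cost of a path rises by less than $L/k$. After rescaling, the target is $nk$. We have shown the following.

**Theorem 8.** *Fix $\varepsilon>0$ and let the recourse be unrestricted.*

*(a) A set $F$ with $Z(F)\ge L$ and $w(F)=O((nL)^\varepsilon)\,\Gamma^*$ can be found in time polynomial in the input size and $L$.*

*(b) A set $F$ with $Z(F)\ge(1-1/k)L$ and $w(F)=O((nk)^\varepsilon)\,\Gamma^*$ can be found in time polynomial in the input size and $k$.*

Replacing each edge by two opposite arcs extends the theorem to undirected networks, at the loss of a factor 2. Splitting nodes extends it to node removal. With unit lengths we may assume $L\le n$, which gives the first two rows of Table 1.

Theorem 7 has other direct consequences. With polynomially bounded integer data, it gives an $O(n^\varepsilon)$-approximation for each of the following problems.

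- *Removing arcs to destroy all negative cycles.* Use a deletable constraint $\pi_j\le\pi_i+c_{ij}$ for each arc, with $U=n\max|c_{ij}|$.
- *The deadline version of the discrete time–cost tradeoff problem* [10]. Use start and finish times as variables, and make the precedence constraints hard. Suppose that a job has durations $d_1>\dots>d_r$ with costs $c_1<\dots<c_r$. Require its finish time to exceed its start time by at least $d_i$. This constraint has weight $c_{i+1}-c_i$ for $i<r$ and is hard for $i=r$.

### 3.2. The incremental function $|P\setminus P^0|$

We use the time expanded network of [19]. It has $K+1$ layers, each a copy of the node set. Arcs of $P^0$ stay within a layer, and all other arcs advance by one layer. Each node is also joined to its next copy by an arc with zero cost and zero deviation. The value $Z(F)$ is the distance from the first copy of $s$ to the last copy of $t$ when all copies of the arcs of $F$ are attacked.

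Give every copy of an arc the weight of the original, and allow copies to be attacked separately. The optimum of this instance is at most $(K+1)\Gamma^*$. Apply Theorem 8(a), and attack every original arc that has an attacked copy. This can only increase distances. Since we may assume $K<n$, we obtain the next theorem.

**Theorem 9.** *For every fixed $\varepsilon>0$, Problem (1) can be approximated within $O((K+1)(nL)^\varepsilon)$, in time polynomial in the input size and $L$.*

Removing the factor $K+1$ would have strong consequences. In the *directed multicut* problem, we are given a digraph with $n$ nodes and pairs $(s_1,t_1),\dots,(s_k,t_k)$. We must remove arcs of least weight so that no $s_i$–$t_i$ path remains.

**Theorem 10.** *Directed multicut reduces to Problem (1) with polynomially bounded $K$ and $L$. The reduction preserves the weights of solutions.*

*Proof.* Put $L=k+1$ and $K=(k+2)n-1$. Give every original arc nominal cost 0 and deviation $L$. Add nodes $s$ and $t$, and the following new arcs, all with deviation zero:

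- an arc $(s,t)$ of cost $L$, which forms $P^0$;
- for each $i$, a path from $s$ to $s_i$ with $in$ arcs and total cost $k-i$;
- for each $j$, a path from $t_j$ to $t$ with $(k+1-j)n$ arcs and total cost $j$.

Consider an $s$–$t$ path that enters the original graph at $s_i$ and leaves it at $t_j$. It has $(k+1+i-j)n$ added arcs and at most $n-1$ original ones, so it respects the recourse bound exactly when $i\le j$. Its cost is below $L$ exactly when $j\le i$ and it uses no attacked original arc. Hence a set $F$ of original arcs has $Z(F)\ge L$ if and only if it is a multicut. ∎

Directed multicut cannot be approximated within $2^{\Omega(\log^{1-\delta}n)}$, for any fixed $\delta>0$, unless NP $\subseteq$ ZPP [9]. The same therefore holds for Problem (1).

## 4. Conclusions

For polynomially bounded targets, the smallest discrete budget that forces a given path cost can be approximated within $O(n^\varepsilon)$ in polynomial time. This holds for unrestricted recourse and for every fixed recourse bound, although the continuous relaxation has a linear gap.

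Several questions remain. We do not know whether length-bounded cut has a polylogarithmic approximation, or whether $L$ can be met exactly when the costs are exponentially large. For intermediate values of $K$, an $O(n^\varepsilon)$-approximation would give one for directed multicut. Finally, Proposition 3 does not use the ladder property, and it may help to remove quasi-polynomial running times from other algorithms based on conditioning.
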